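# How large is the class of densities that are functions of their simplicial depth?

Claude

*Autonomous unpublished manuscript*

**Abstract:** Density estimation through data depth requires the density $f$ to be a function of its own depth. Fraiman, Liu and Meloche (1997) asked how large this class is for simplicial depth. We answer the question in every dimension $p\ge2$ for continuous link functions that vanish only at zero and behave there like $t|\log t|^{p-1/\alpha}$, $\alpha>1$, with a specified error. The link of the normal law is of this type. Along every ray, every standardized solution satisfies
$$\{-\log f(x)\}^{1/(\alpha p)}-\|x\|^{1/p}\longrightarrow\varphi(x/|x|),$$
where $\|\cdot\|$ is a norm computed from $f$ and $\varphi$ is a lower semicontinuous function from the sphere to $(-\infty,\infty]$. Conversely, every such function occurs, up to an additive constant and its values in $p+1$ directions. The number $p+1$ cannot be reduced. The solutions for a single link form a set of infinite topological dimension. Nevertheless, over a smoothness class of such links, the solutions can be estimated at the *univariate* rate $n^{-2/5}$.

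Key words: Simplicial depth, multivariate density estimation, elliptical distributions, tail asymptotics.

AMS subject classification: 62H05, 62G07, 60D05, 45G10.

## 1 Introduction

Let $X_0,\ldots,X_p$ be independent with density $f$ on $\mathbb R^p$, $p\ge2$, and let $S[X_0,\ldots,X_p]$ be their convex hull. The simplicial depth (Liu, 1990) is
$$D_f(x)=\Pr\{x\in S[X_0,\ldots,X_p]\}.$$
Fraiman, Liu and Meloche (1997) proposed to estimate $f(x)$ by pooling all observations whose depth is close to that of $x$. Under smoothness conditions their estimator has a univariate rate in any dimension, provided that
$$f=\lambda\, g\circ D_f \tag{1}$$
for some function $g$, which we call the *link*. We separate the constant $\lambda>0$ from $g$ so that the set of solutions is affine invariant. They left open the size of the class defined by (1).

The value of the method depends on the answer. Elliptical densities can already be handled by estimating a location vector and a scatter matrix (Stute and Werner, 1991). Contours of another fixed shape can be treated similarly (Xu and Samworth, 2021). Depth offers more only if (1) allows a nonparametric family of contours. The same relation underlies the optimality of depth-based classifiers, which is usually proved for elliptical models (Ghosh and Chaudhuri, 2005).

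The uniform density on a convex body satisfies (1) almost everywhere, trivially and with a discontinuous link. For continuous links, the closest published results that we know concern Tukey's depth, and they are rigidity theorems. Dutta, Ghosh and Chaudhuri (2011) showed that a decreasing function of an $\ell_q$ norm has the same contours as its Tukey depth only when $q=2$. Tukey depth regions are floating bodies (Nagy, Schütt and Werner, 2019), and a centrally symmetric planar convex body homothetic to one of its floating bodies must be an ellipse [18]. We show that equation (1) is far from rigid, even when the link is that of the normal law.

**Example 1** *The standard normal density satisfies (1) with a continuous link for which*
$$g(t)=t|\log t|^{p-1/2}\{1+O(|\log t|^{-\beta/2})\},\qquad t\to0,$$
*for every $\beta<1$. This is checked at the end of the Appendix.*

**Example 2** *Keep this link. Let $\varphi$ be any continuous function on the sphere that is invariant under permutations and sign changes of the coordinates. Theorems 1 and 2 give a continuous, everywhere positive solution of (1), with mean zero and identity covariance, such that*
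$$-\log f(x)=\|x\|^2+2p\,\{\varphi(x/|x|)+b+o(1)\}\,\|x\|^{2-1/p},\qquad |x|\to\infty,$$
*for a constant $b$ and the norm defined in (2) below. If $\varphi$ is not constant, $f$ is not elliptical.*

The mechanism can be described informally. A remote point $x$ is typically covered by a thin simplex, with one vertex just beyond $x$ and $p$ vertices near the centre. Equation (1) therefore separates into one equation for each ray, and each ray has its own constant of integration. For a general solution we cannot assume that thin simplices dominate at every point. The proofs work instead with tail probabilities, which nearly satisfy an ordinary differential equation of order $p$.

## 2 Main Results

We make two assumptions on the link. All proofs are in the Appendix.

**H1:** The function $g:[0,1]\to[0,\infty)$ is continuous and vanishes only at $0$.

**H2:** For some $\alpha>1$ and $\beta\in(1/p,1)$,
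$$g(t)=t|\log t|^{p-1/\alpha}\{1+O(|\log t|^{-\beta/\alpha})\},\qquad t\to0 .$$

The link need not be monotone, and nothing is assumed about $f$ beyond (1). Let $\mathcal F(g)$ be the set of probability densities satisfying (1) for some $\lambda>0$. Call a distribution *standardized* if it has mean zero and identity covariance, and let $\mathcal F_0(g)$ consist of the standardized members of $\mathcal F(g)$.

Write $\mathcal S$ for the unit sphere and $\hat x=x/|x|$. Put $k=\alpha p$ and $\ell(t)=(-\log t)^{1/k}$, with $\ell(0)=\infty$. Define
$$\|x\|=\frac{(p+1)\lambda}{\alpha^p}\,\mathrm E\,|\det(x,X_2-X_1,\ldots,X_p-X_1)|,\qquad \rho(x)=\|x\|^{1/p}. \tag{2}$$
For a unit vector $x$, this norm is proportional to the mean area of the shadow of $S[X_1,\ldots,X_p]$ in direction $x$. It is equivariant under affine changes of coordinates.

**Theorem 1** *Assume **H1–H2**. Every $f\in\mathcal F(g)$ is continuous, is positive everywhere, and has moments of all orders. If $f\in\mathcal F_0(g)$, the limit*
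$$\varphi_f(\theta)=\lim_{r\to\infty}\{\ell(f(r\theta))-\rho(r\theta)\}\in(-\infty,\infty] \tag{3}$$
*exists for every $\theta\in\mathcal S$ and is lower semicontinuous in $\theta$. The convergence is uniform on every compact set of points at which $\varphi_f$ is finite and continuous. There is a constant $C_0>0$, depending only on $p$ and $g$, such that $\varphi_f\ge-C_0$ and every open hemisphere contains a direction with $\varphi_f\le C_0$.*

We call $\varphi_f$ the *profile* of $f$. When it is finite and continuous, the contour $\{f=e^{-s^k}\}$ has the equation $\|x\|^{1/p}=s-\varphi_f(\hat x)+o(1)$. The limiting shape of the contours is then dictated by (2), and the profile is the first correction. A standardized elliptical solution has a constant profile. The next theorem shows that in general the profile is essentially arbitrary.

**Theorem 2** *Assume **H1–H2** and let $\varphi:\mathcal S\to(-\infty,\infty]$ be lower semicontinuous.*

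*(a) If $\varphi>C_0$, there is an $f\in\mathcal F_0(g)$ whose profile differs from $\varphi$ in exactly $p+1$ directions. No member of $\mathcal F_0(g)$ has a profile that differs from $\varphi$ in fewer directions.*

*(b) Suppose that $\varphi\not\equiv\infty$ is invariant under a finite group $G$ of orthogonal maps acting irreducibly on $\mathbb R^p$. Then there are a $G$-invariant $f\in\mathcal F_0(g)$ and a real $b$ such that $\varphi_f=\varphi+b$ on all of $\mathcal S$.*

The condition in (a) can always be met by adding a constant to $\varphi$. Theorems 1 and 2 thus determine the possible profiles, up to a constant and $p+1$ values. The construction also shows that no finite number of continuous parameters can identify a solution.

**Theorem 3** *Under **H1–H2**, the set $\mathcal F_0(g)$ is compact in $L_1$ and has infinite topological dimension. In particular, it admits no continuous one-to-one map into any $\mathbb R^m$.*

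## 3 Estimation

The profile is a function of $p-1$ variables, so one might expect the curse of dimensionality to return. It does not, because the sample depth estimates the contours at the parametric rate.

Fix a link $g_0$ that satisfies **H1–H2** and is Hölder continuous of order $4/5$, for instance $g_0(t)=t(1+|\log t|)^{p-1/\alpha}$. For $B>1$, let $\mathcal G$ be the set of links $g_0h$ with $h(0)=1$, $h\ge1/B$ and $|h|,|h'|,|h''|\le B$.

**Theorem 4** *There is an estimator $\hat f_n$, based on $n\ge2p+2$ independent observations and on $g_0$ and $B$, such that*
$$\sup_{g\in\mathcal G}\ \sup_{f\in\mathcal F(g)}\ \mathrm E\int|\hat f_n-f|\le C(p,g_0,B)\,n^{-2/5}.$$

The estimator is a function of the sample simplicial depth, selected by the minimum distance method of Yatracos (1985). That method is standard. The new input is a tail bound that holds uniformly over all solutions, so that no regularity of the contours has to be assumed.

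## 4 Conclusion

For links satisfying **H1–H2**, the simplicial depth model is much larger than the elliptical one. After location, scatter and link have been fixed, an essentially arbitrary function on the sphere remains free. In particular, the relation between density and simplicial depth does not characterize the normal law.

We have not shown that the profile determines the solution. Nor have we shown that the new solutions can be taken log-concave, or smooth enough for the limit theorems of Fraiman, Liu and Meloche. Links corresponding to exponential or heavier tails are not covered.

## Appendix: Proofs of Theorems 1–4

### Notation and first estimates

The letters $c,C$ denote positive constants depending only on $p$ and $g$. Further dependence is shown by subscripts. Let $m_p$ be Lebesgue measure and $B_r$ the closed Euclidean ball of radius $r$ about $0$.

Decreasing $\beta$ if necessary, assume $\kappa=p\beta-1\in(0,1)$. Note that $k>2$ and $k-\alpha>1$. Fix $\eta>0$ with
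$$\eta\le\min(1/4,\,1-\beta),\qquad \alpha+\eta k<k-1 .$$

Let $D=D_\mu$ be the simplicial depth of a probability measure $\mu$, and let the $X_i$ be independent with law $\mu$. If $K$ is convex, then
$$D(x)\le(p+1)\,\mu(K^c)\qquad(x\notin K). \tag{4}$$
By Carathéodory's theorem, for $m\ge p+1$,
$$\Pr\{x\in S[X_1,\ldots,X_m]\}\le\tbinom m{p+1}D(x). \tag{5}$$
If $\mu_n\to\mu$ weakly, then $D_{\mu_n}\to D_\mu$ almost everywhere. Indeed, by Fubini's theorem, almost every $x$ lies on the boundary of the random simplex with probability zero.

Put $V(y)=|\det(y-X_1,\ldots,y-X_p)|$. Then $V(y)\le(1+|y|)\prod_{i=1}^p(1+|X_i|)$. Moreover, $\mathrm EV(y)$ differs by at most $\mathrm EV(0)$ from the expectation in (2), taken at $y$.

A probability measure $\mu$ is a *forced solution* if
$$\mu=\lambda\,g(D_\mu)\,m_p+\sigma,$$
where $\sigma\ge0$ has mass at most $1/4$. We define $\|\cdot\|$ and $\rho$ for it by (2).

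**Lemma 1** *A forced solution has all moments. If it is standardized, then*
$$c\le\lambda\le C,\qquad c|x|\le\|x\|\le C|x|,\qquad \mu(B_r^c)\le Ce^{-cr^\alpha}.$$

**Proof:** Since $g(t)\ge ct$, we have $\mathrm EV(X_0)=p!\int D\le C/\lambda$.

Choose $R$ with $\mu(B_R)\ge3/4$. The measure $\mu-\sigma$ has density at most $C\lambda$. Hence, for some $w>0$, the points of $B_R$ at distance at least $w$ from any given hyperplane have mass at least $1/4$. Choose $X_1,\ldots,X_p\in B_R$ successively, each at distance at least $w$ from the affine hull of $y$ and its predecessors. Since also $|y-X_1|\ge|y|-R$, this gives
$$\mathrm E[V(y);\,X_1,\ldots,X_p\in B_R]\ge c_{\lambda,R}(1+|y|). \tag{6}$$
The constant depends only on upper bounds for $\lambda$ and $R$. It follows that $\mathrm E|X_0|<\infty$.

By John's theorem, an affine map makes $\mathrm EX_0=0$ and $1\le\mathrm E|\langle X_0,\theta\rangle|\le\sqrt p$ on $\mathcal S$. The convex body with this support function has volume $2^p\mathrm EV(0)/p!$ (Vitale, 1991). Jensen's inequality gives $\mathrm EV(X_0)\ge\mathrm EV(0)\ge c$, so $\lambda\le C$. By Markov's inequality we may take $R=C$, and then $1/2\le C\lambda R^p$ gives $\lambda\ge c$. Letting $|y|\to\infty$ in (6) gives the lower bound on the norm. The upper bound is immediate.

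Let $L(r)=-\log\mu(B_r^c)$, which we may assume finite, and let $r\ge C$ and $0<h\le1$. By (4), $g(D)\ge cL(r)^{p-1/\alpha}D$ outside $B_r$. Suppose $|y|>(1+h)r$ and $X_1,\ldots,X_p\in B_R$. The points $y+\sum\tau_i(X_i-y)$ with $\tau_i\ge0$ and $\sum\tau_i\le h/3$ lie outside $B_r$. So (6) yields
$$e^{-L(r)}\ge c\,r\,h^pL(r)^{p-1/\alpha}e^{-L((1+h)r)}.$$
Take $h=Cr^{-1/p}L(r)^{1/k-1}$. Starting from $r$, each multiplication of the radius by $1+h$ increases $L$ by at least one. Therefore $L(2r)\ge cr^{1/p}L(r)^{1-1/k}$.

The ratio $\xi(r)=L(r)/r^\alpha$ thus satisfies $\xi(2r)\ge c\,\xi(r)^{1-1/k}\ge\min\{\xi(r),c^k\}$, which proves the tail bound. The covariance now lies between $I$ and $CI$, so standardizing changes only the constants. □

In Lemmas 2–6, $\mu$ is a standardized forced solution. Lemma 1 gives $D(x)\le Ce^{-c|x|^\alpha}$. Truncation at radius $CL$ gives
$$\int_A(1+|x|)^p\,d\mu\le CL^pe^{-L}\qquad\text{if }\mu(A)=e^{-L},\ L\ge1. \tag{7}$$

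**Lemma 2** *Let $L\ge C$.*

*(a) If $\mu(A)=e^{-L}$, then $\mu(A)\le(1+CL^{-\beta/\alpha})L^{p-1/\alpha}\lambda\int_AD+2\sigma(A)$.*

*(b) If $0\le t'\le t\le1$ and $t'\le(p+1)e^{-L}$, then $g(t)\ge(1-CL^{-\beta/\alpha})L^{p-1/\alpha}t'$.*

**Proof:** For (a), let $\bar t=L^{-2p-1}e^{-L}$. Splitting at radius $CL$ shows that $\int_{D\le\bar t}g(D)\le Ce^{-L}/L$. Where $D>\bar t$, **H1–H2** give $g(D)\le(1+CL^{-\beta/\alpha})L^{p-1/\alpha}D$. Add the two bounds and absorb the first into the left side.

For (b), let $\bar t=(p+1)e^{-L}$ and $g_-(t)=t|\log t|^{p-1/\alpha}(1-C|\log t|^{-\beta/\alpha})$. Near zero, $g_-\le g$, the function $g_-$ increases, and $g_-(t)/t$ decreases. Away from zero $g$ is bounded below. Hence $g(t)\ge g_-(\min(t,\bar t))\ge t'g_-(\bar t)/\bar t$. □

### Tail functions

For a finite measure $\nu$ and a function $\psi$ with all moments, put
$$T(s)=Y_0(s)=\nu\{\psi>s\},\qquad Y_j(s)=\frac1{j!}\int(\psi-s)_+^j\,d\nu .$$
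Then $Y_j'=-Y_{j-1}$ almost everywhere. For constant $q$, the sum $Q=\sum_{j=1}^pq^jY_j$ satisfies
$$-Q'=q\,(Q+T-q^pY_p). \tag{8}$$
We shall compare $T$ with $q^pY_p$. Differential inequalities of this kind are classical in the theory of Kneser solutions (Kiguradze and Chanturia, 1993), but we need no result from that theory.

Where $T(s)>0$, define $\Lambda(s)>0$ as the unique solution of
$$\sum_{j=1}^pq^jY_j(s)=e^{-\Lambda^k},\qquad q=k\Lambda^{k-1}.$$
The function $\Lambda$ is nondecreasing and locally Lipschitz. Differentiating as in (8) gives, almost everywhere,
$$(1+\vartheta)\Lambda'=1+(T-q^pY_p)e^{\Lambda^k},\qquad 0\le\vartheta\le p\Lambda^{-k}. \tag{9}$$
Since $T(s+h)\le Y_1(s)/h$, we also have
$$\Lambda(s)\le\ell(T(s+h))\qquad\text{whenever }h\ge1/q(s). \tag{10}$$

**Lemma 3** *There is $M=M(p,g)\ge1$ such that, if $\sigma=0$, then $\mu\{\langle x,e\rangle>t\}\ge\exp(-t^M)$ for all $e\in\mathcal S$ and $t\ge C$.*

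**Proof:** Take $\nu=\mu$ and $\psi=\langle\cdot,e\rangle$. Let $t\ge0$, $L=-\log T(t)$ and $h_i=\psi(X_i)$. If $h_0$ is the largest $h_i$ and $\delta=h_0-t>0$, the part of the simplex in $\{\psi>t\}$ has volume at most
$$V(X_0)\prod_{i=1}^p\min\{1,\delta/|h_0-h_i|\}.$$
The image under $\psi$ of $(1+|x|)\,d\mu$ has density at most $Ce^{-c|h|}$. Split the integral according as $|h-h_0|$ exceeds $(1+h_0)/2$ or not. For $L\ge C$ this gives
$$\int\min\Big\{1,\frac{\delta}{|h_0-h|}\Big\}e^{-c|h|}dh\le C\delta\Big\{\frac1{1+t}+e^{-ct}\log\Big(2+\frac1\delta\Big)\Big\}\le C(\omega\delta+L^{-2}),$$
where $\omega=(1+t)^{-1}+e^{-ct}\log L$. Integrate over $X_0$, truncating at radius $CL^{1/\alpha}$, to obtain
$$\int_{\psi>t}D\le CL^{1/\alpha}(\omega^pY_p+L^{-2p}T).$$
Lemma 2(a) now gives $T\le(CL\omega)^pY_p$ whenever $C\le L<\infty$.

The function $T$ is continuous, and the moment bounds imply $T(0)\ge c$. So for integers $n\ge C$ there are $t_n\ge0$ with $T(t_n)=\exp(-4^n)$. On $[t_n,t_{n+1}]$ we have $T\le q^pY_p$ with the constant
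$$q=C4^n\{(1+t_n)^{-1}+ne^{-ct_n}\}.$$
By (8), $Q(t_{n+1})\ge\exp\{-q(t_{n+1}-t_n)-4^n\}$. By the Cauchy–Schwarz inequality, $Q(t_{n+1})\le C(1+q)^p\exp(-2\cdot4^n)$. Consequently, for $n\ge C$,
$$\frac{t_{n+1}-t_n}{1+t_n}\ge\frac{c}{1+n(1+t_n)e^{-ct_n}}.$$
The right side is at least $c/n$, so $t_n\to\infty$. It is therefore eventually at least $1/n$, so $t_n\ge cn$. It is then bounded below, so $t_n$ grows geometrically. All thresholds depend only on $p$ and $g$, and the lemma follows. □

Lemma 3 and (5) show that every $f\in\mathcal F(g)$ is positive. It is continuous because $D_f$ is (Liu, 1990). Its norm is a multiple of $\mathrm E|\langle x,Z\rangle|$ for a random vector $Z$ whose direction has full support. Hence the norm is strictly convex.

**Lemma 4** *Let $K\supset B_t$ be a convex body, $t\ge C$. For $y\notin K$, let $y'$ be the point of $\partial K$ on $[0,y]$, and put $\delta=\rho(y)-\rho(y')$ and*
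$$W(y)=(p+1)\lambda\,\mathrm E\big[m_p(S[y,X_1,\ldots,X_p]\setminus K);\ X_1,\ldots,X_p\in B_{t^\eta}\big].$$
*Then*
$$\max\Big\{c,\ 1-Ct^{-\beta}-\frac{C\delta}{\rho(y)}\Big\}\le\frac{p!\,W(y)}{(k\delta)^p}\le1+Ct^{-\beta}.$$

**Proof:** Let $N$ be the gauge of $K$. For $x=y+\sum\tau_i(X_i-y)$ in the simplex and $\tau=\sum\tau_i$, we have $|N(x)-(1-\tau)N(y)|\le\tau t^{-\beta}$. The part outside $K$ therefore lies between two simplices of the form $\{\tau<(1+O(t^{-\beta}))\tau_*\}$, where
$$\tau_*=1-1/N(y)=1-\{1-\delta/\rho(y)\}^p.$$
By Lemma 1,
$$(p+1)\lambda\,\mathrm E[V(y);\,X_1,\ldots,X_p\in B_{t^\eta}]=\{\alpha\rho(y)\}^p\{1+O(1/t)\}.$$
Thus $p!\,W(y)=\{1+O(t^{-\beta})\}\{\alpha\rho(y)\tau_*\}^p$. Finally,
$$\max\{\delta,\ p\delta(1-C\delta/\rho(y))\}\le\rho(y)\tau_*\le p\delta.\qquad\square$$

### Two monotonicity estimates

For a nonempty closed $F\subset\mathcal S$, let $\Gamma_F$ be the set of $x$ within distance $2|x|^\eta$ of the cone $\{r\theta:r\ge0,\ \theta\in F\}$. Put
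$$u_F(s)=\ell\big(\mu(\Gamma_F\cap\{\rho>s\})\big)-s .$$
We write $\Gamma_\theta$ and $u_\theta$ when $F=\{\theta\}$. The first estimate says that mass far out in $\Gamma_F$ forces mass nearer the centre.

**Lemma 5** *For $C\le s\le s'$, we have $u_F(s)\le u_F(s')+Cs^{-\kappa}$.*

**Proof:** Let $\nu$ be the restriction of $\mu$ to $\Gamma_F$, and let $\psi=\rho$. We may assume $T(s')>0$. The body $K=\{\rho\le s\}$ contains $B_t$ with $t=cs^p$, and $L=-\log T(s)\ge cs^k$.

Suppose that $y\in\Gamma_F$, $|b|\le t^\eta$, $\tau\in[0,1]$ and $x=(1-\tau)y+\tau b\notin K$. Then $(1-\tau)|y|\le(1+\tau)|x|$. The distance from $x$ to the cone is therefore at most
$$\{2(1-\tau)^{1-\eta}(1+\tau)^\eta+\tau\}|x|^\eta\le\{2-2(1-2\eta)\tau+\tau\}|x|^\eta\le2|x|^\eta .$$
So $x\in\Gamma_F$.

For $x\notin K$, let $\tilde D(x)$ be the probability that the simplex contains $x$, has one vertex in $\Gamma_F\setminus K$, and has the others in $B_{t^\eta}$. Then $\tilde D$ vanishes off $\Gamma_F$, and $\tilde D\le\min\{D,(p+1)T(s)\}$. Lemma 2(b) gives
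$$T(s)\ge(1-Cs^{-1-\kappa})L^{p-1/\alpha}\int_{K^c}W\,d\nu .$$

The first lower bound of Lemma 4 shows that $Y_p\le Cs^{-p(k-1)}Y_0$ throughout $[s,\infty)$. Integrating $p$ times gives $Y_{2p}\le Cs^{-p(k-1)}Y_p$. By Hölder's inequality, $Y_j\le CT$ for $j\le p$, and $Y_{p+1}\le Cs^{1-k}Y_p$. The second lower bound of Lemma 4 now gives
$$T\ge(1-Cs^{-1-\kappa})\{k\,\ell(T)^{k-1}\}^pY_p. \tag{11}$$

Since $e^{-\Lambda^k}\le C(1+q)^pT$, we have $L\le\Lambda^k+C\log(2+\Lambda)$. Hence $\Lambda\ge cs$ and $\ell(T)\le\Lambda+C/s$.

If $T\ge e^{-\Lambda^k}$, then $T\ge q^pY_p$. Otherwise $\ell(T)>\Lambda$, and (11) gives $T\ge(1-Cs^{-1-\kappa})q^pY_p$. In both cases (9) yields $\Lambda'\ge1-Cs^{-1-\kappa}$.

For $s'\ge s+1/s$, integration and (10) with $h=1/s$ give
$$\ell(T(s'))\ge\Lambda(s'-1/s)\ge\ell(T(s))+s'-s-Cs^{-\kappa}.$$
For smaller $s'$ the assertion follows because $T$ is monotone. □

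Now let $\sigma=0$. By Lemma 5, every $u_F$ has a limit in $[-C,\infty]$. Define $\varphi(\theta)=\lim u_\theta(s)$; we shall show that this is the limit in (3). We have
$$\varphi\ge-C,\qquad u_\theta(s)\le\varphi(\theta)+Cs^{-\kappa}\quad(s\ge C). \tag{12}$$

As closed caps $F$ shrink to $\theta$, $u_F(s)$ increases to $u_\theta(s)$ for each $s$. Lemma 5 then shows that $\lim_su_F(s)$ increases to $\varphi(\theta)$. Since $\varphi\ge\lim_su_F(s)$ on $F$, the function $\varphi$ is lower semicontinuous.

If $a$ is continuous on $\mathcal S$ and $\psi(x)=\rho(x)+a(\hat x)+o(1)$ as $|x|\to\infty$, then
$$\ell(\mu\{\psi>s\})-s\longrightarrow\min_{\mathcal S}(\varphi-a). \tag{13}$$
To bound the left side from above, restrict $\mu$ to $\Gamma_\theta$, in which directions tend to $\theta$. To bound it from below, take $m<\min(\varphi-a)$. Cover $\mathcal S$ by finitely many caps $F$ with $\lim u_F-\max_Fa>m$, and add their masses. This is the usual proof of Varadhan's lemma (Dembo and Zeitouni, 1998).

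The second estimate goes in the opposite direction. For a standardized forced solution and $v\in\mathbb R^p$, consider the increasing family of convex bodies
$$K_s=\{x:\|x\|+s^{-1}\langle x,v\rangle_+\le s^p\},\qquad s>0 .$$
Put
$$\psi(x)=\inf\{s:x\in K_s\},\qquad a_v(\theta)=\frac{\langle\theta,v\rangle_+}{p\|\theta\|}.$$
Along a ray, $\rho=\psi(1+w)^{-1/p}$ with $w=pa_v/\psi$. Therefore
$$0<\frac{d\rho}{d\psi}=(1+w)^{-1/p}\Big\{1+\frac{w}{p(1+w)}\Big\}\le1,$$
because $\log(1+w)\ge w/(1+w)$.

It follows that $\psi-\rho$ increases along the ray from $0$ to $a_v$, and the convergence is uniform in the direction. It also follows that $\delta\le\psi(y)-s$ when Lemma 4 is applied to $K_s$. Note that $K_s\supset B_t$ with
$$t=t(s)=cs^{p+1}/(s+|v|).$$
From now on $T$, $Y_j$ and $\Lambda$ refer to this $\psi$ and to $\nu=\mu$.

**Lemma 6** *Let $N\ge1$. For almost every $s$ with $T(s)>0$, $t\ge C_N$ and $|v|+\Lambda(s)\le t^N$,*
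$$\Lambda'(s)\le1+C_Nt^{-\beta}+3\sigma(K_s^c)\,e^{\Lambda(s)^k}.$$

**Proof:** Here $L=-\log T\ge ct^\alpha$. By (7), $Y_j\le C(L+|v|)^pT$ for $j\le p$. The definition of $\Lambda$ then gives
$$L\le\Lambda^k+C\log(\Lambda+L+|v|). \tag{14}$$
Under the stated conditions, this implies $L\le(1+C_N/t)\Lambda^k\le C_Nt^{Nk}$.

A simplex that meets $K_s^c$ has a vertex there. By (7) and Lemma 1, those with another vertex outside $B_{t^\eta}$ contribute at most $CL^pTe^{-ct^\eta}$ to $\lambda\int_{K_s^c}D$. By Lemma 4, the others contribute at most $(1+Ct^{-\beta})k^pY_p$. Apply Lemma 2(a) and absorb the first contribution to obtain
$$T\le(1+C_Nt^{-\beta})q^pY_p+3\sigma(K_s^c).$$
Now use (9) and $q^pY_p\le e^{-\Lambda^k}$. □

Let $\sigma=0$ and put $J(v)=\min(\varphi-a_v)$. Inequality (14) holds for all large $s$, so (10), (13) and (14) show that $\Lambda(s)-s\to J(v)$. By Lemma 3 and (10), $\Lambda(s)\le s^C$ for $s\ge C$. Integrating Lemma 6 therefore gives
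$$J(v)\le\Lambda(s)-s+Cs^{-\kappa}\qquad(s\ge C_v). \tag{15}$$
In particular $J(v)$ is finite.

The function $J$ determines $\varphi$. Given $\theta$, choose $v$ with $\langle x,v\rangle\le\|x\|$ for all $x$ and equality at $\theta$. By strict convexity, $a_v\le1/p$ with equality only at $\theta$. Hence, as $A\to\infty$,
$$A/p+J(Av)=\min_{\mathcal S}\{\varphi+A(1/p-a_v)\}\ \uparrow\ \varphi(\theta). \tag{16}$$
The last limit holds for any lower semicontinuous function bounded below.

**Proof of Theorem 1:** Positivity, continuity and the existence of moments have been proved, and $\varphi$ is lower semicontinuous and bounded below. Three steps remain.

*Step 1: hemispheres.* Let $e\in\mathcal S$ and let $t_1$ be a large constant. Put $s_1=t_1^M$ and $v=(s_1^{p+1}/t_1)e$. For $s\ge s_1$,
$$t(s)\ge ct_1(s/s_1)^p,\qquad K_{s+1}\subset\{\langle x,e\rangle\le t_1(2s/s_1)^{p+1}\}.$$
Lemma 3 and (10) give $\Lambda(s)^k\le\{t_1(2s/s_1)^{p+1}\}^M$. Thus Lemma 6 applies on all of $[s_1,\infty)$, with $N$ depending only on $p$ and $M$. Since $p\beta>1$, integration gives
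$$J(v)\le Cs_1^{1/k}-s_1+Cs_1t_1^{-\beta}\le-s_1/2 .$$
Fix $t_1$ so large that $-s_1/2$ is below the lower bound in (12). A minimizer $\theta$ of $\varphi-a_v$ must then have $a_v(\theta)>0$, that is, $\langle\theta,e\rangle>0$. It also satisfies $\varphi(\theta)\le a_v(\theta)\le C|v|$. This gives $C_0$.

*Step 2: an upper bound for $f$.* By (4), $D(x)\le(p+1)T(s)$ for every $s<\psi(x)$. Multiplying $t$ by a constant or a fixed power of $|\log t|$ changes $\ell(t)$ by $o(1)$ as $t\to0$. Hence (13) gives, for every $v$,
$$\ell(f(x))-\rho(x)\ge a_v(\hat x)+J(v)-o(1).$$
By (16),
$$\liminf_{|x|\to\infty,\ \hat x\to\theta}\{\ell(f(x))-\rho(x)\}\ge\varphi(\theta). \tag{17}$$

*Step 3: a lower bound for $f$.* By Step 1, there are $\theta_1,\ldots,\theta_m$ with $\varphi(\theta_j)\le C_0$ whose convex hull has $0$ in its interior. If $y_j\in\Gamma_{\theta_j}$ and $|y_j|\ge C_f(1+|w|)$ for all $j$, then $w\in S[y_1,\ldots,y_m]$. By (5) and (12),
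$$D(w)\ge\exp\{-C_f(1+|w|)^\alpha\}\qquad(w\in\mathbb R^p). \tag{18}$$

Fix $\varepsilon>0$. Let $x=r\theta$ with $r$ large, $s=\rho(x)$, and $A=\Gamma_\theta\cap\{\rho>s+\varepsilon\}$. A point $y\in A$ has the form $R\theta+b$ with $|b|\le3R^\eta$, and $\|y\|\ge(1+\varepsilon/s)\|x\|$. Since $R^{\eta-1}=o(1/s)$, we get $R\ge r(1+\varepsilon/(2s))$.

So $x$ lies on the segment from $y$ to $w=-rb/(R-r)$, and $|w|\le C_\varepsilon sr^\eta$. Apply (5) with $p+2$ points, one of which lies in $A$ while the others cover the corresponding $w$. With (18) this gives
$$(p+2)D(x)\ge\mu(A)\exp\{-C_{f,\varepsilon}\,s^{\alpha+\eta k}\}.$$
The last exponent is $o(s^{k-1})$. By (12),
$$\ell(f(x))-s\le\varphi(\theta)+\varepsilon+o(1),$$
uniformly on sets where $\varphi$ is bounded. Together with (17), this proves (3) with $\varphi_f=\varphi$, and the stated uniformity. □

### Construction of solutions

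We prescribe a profile by placing small atoms far from the centre. The next lemma identifies the profile obtained in the limit.

**Lemma 7** *Let $\mu_n$ be standardized forced solutions whose measures $\sigma_n$ have mass tending to zero. Along a subsequence, $\mu_n$ converges in total variation to some $f\in\mathcal F_0(g)$, and the norms converge.*

*Restrict to this subsequence. Suppose also that each $\mu_n$ has compact support, and that $\sigma_n$ is a sum of $O(n)$ atoms $m\delta_y$ with $y\ne0$ and $m\le e^{-n}$. Give each atom the label $\gamma=\ell(m)-\rho_n(y)$. Let $\mathcal L\subset\mathcal S\times[-\infty,\infty]$ be the compact set of cluster points of the pairs $(\hat y,\gamma)$ as $n\to\infty$. Then*
$$\varphi_f(\theta)=\inf\{\gamma:(\theta,\gamma)\in\mathcal L\}.$$

**Proof:** By Lemma 1 we may assume that $\lambda_n\to\lambda>0$ and that $\mu_n$ converges weakly, with all moments. The depths converge almost everywhere and are dominated by $Ce^{-c|x|^\alpha}$. So $\lambda_ng(D_{\mu_n})$ converges in $L_1$, which proves the first assertion.

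Let $(\hat y_n,\gamma_n)\to(\theta,\gamma)$ along a further subsequence, with $\gamma<\infty$. Then $\rho_n(y_n)\ge n^{1/k}-\gamma_n\to\infty$. Let $F$ be a cap centred at $\theta$. Lemma 5, with $s'\uparrow\rho_n(y_n)$, gives $u_{n,F}(s)\le\gamma_n+Cs^{-\kappa}$ for large $n$. Let $n\to\infty$, then $s\to\infty$, and then shrink $F$. This proves $\varphi_f(\theta)\le\gamma$.

We next claim that, for every $v$, some $(\theta,\gamma)\in\mathcal L$ satisfies $\gamma-a_v(\theta)\le J$, where $J=J(v)$ is computed from $f$. Suppose not. Then there is $\varepsilon>0$ such that, for large $n$, every atom has $\ell(m)\ge\psi_n(y)+J+2\varepsilon$. For $s\ge s_1$, with $s_1$ large and independent of $n$, it follows that
$$\sigma_n\{\psi_n>s\}\le O(n)\exp\big[-\max\{n,(s+J+2\varepsilon)^k\}\big]\le s^{-2}e^{-(s+J+\varepsilon)^k}.$$
Enlarge $s_1$ so that $\Lambda(s_1)<s_1+J+\varepsilon/2$. The same inequality then holds for $\Lambda_n(s_1)$ when $n$ is large.

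As long as $\Lambda_n(s)\le s+J+\varepsilon$, Lemma 6 gives $\Lambda_n'\le1+Cs^{-1-\kappa}$. If $s_1$ was chosen large enough, this bound on $\Lambda_n$ therefore persists for all $s\ge s_1$ with $T_n(s)>0$. But $\mu_n$ has compact support, so $Y_1,\ldots,Y_p$ tend to zero at a finite value of $s$, and $\Lambda_n\to\infty$ there. This contradiction proves the claim.

Finally let $\varphi_f(\theta)<\infty$ and take $v$ as in (16). The claim, applied to $Av$, gives $(\theta_A,\gamma_A)\in\mathcal L$ with
$$\gamma_A+A\{1/p-a_v(\theta_A)\}\le\varphi_f(\theta).$$
Since $\gamma_A\ge\varphi_f(\theta_A)\ge-C_0$, we have $\theta_A\to\theta$ as $A\to\infty$. The compactness of $\mathcal L$ completes the proof. □

**Proof of Theorem 2:** Both parts use the same fixed point argument. Let $\mathcal M$ be a nonempty, weakly compact, convex set of probability measures on a convex body $\Omega$, none carried by a hyperplane. The map $\mu\mapsto g(D_\mu)$ is continuous into $L_1(\Omega)$, and $I(\mu)=\int g(D_\mu)$ is positive. Let $\sigma=\sigma(\mu,\lambda)$ be a continuously varying measure on $\Omega$ of mass at most $1/4$. Put
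$$\lambda'=\{1-\sigma(\Omega)\}/I(\mu),\qquad \mu'=\lambda'g(D_\mu)\,m_p+\sigma .$$
If $\mu'$ always lies in $\mathcal M$, Schauder's theorem gives a fixed point in $\mathcal M\times[3/(4\max I),\,1/\min I]$. This fixed point is a forced solution with compact support.

Choose directions $\theta_j$ such that the points $(\theta_j,\varphi(\theta_j))$ are dense in the graph of $\varphi$ over $\{\varphi<\infty\}$. If $\varphi\equiv\infty$, take none. Let $n$ be large.

(a) Let $\Omega$ be a fixed simplex, and let $\mathcal M$ consist of the measures giving mass at least $e^{-n^2}$ to each vertex. For $\mu\in\mathcal M$ with mean $b$ and covariance $\Sigma$, let $y_j$ be the point where the ray from $b$ in direction $\Sigma^{1/2}\theta_j$ meets $\partial\Omega$. Let $\sigma$ consist of an atom of mass $e^{-n^2}$ at each vertex and, for $j\le n$, an atom at $y_j$ of mass
$$\min\big\{e^{-n},\ \exp[-\{\rho(y_j-b)+\varphi(\theta_j)\}^k]\big\}.$$
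Here $\rho$ is computed from $(\mu,\lambda)$.

Take a fixed point and standardize it by $x\mapsto\Sigma^{-1/2}(x-b)$. In the new coordinates, the atom at $y_j$ has direction $\theta_j$ and label
$$\max\{\varphi(\theta_j),\ n^{1/k}-\rho_n(y_j)\}. \tag{19}$$
Pass to a subsequence along which Lemma 7 applies, the directions of the vertices tend to $\omega_0,\ldots,\omega_p$, and their labels tend to $\gamma_0,\ldots,\gamma_p$.

By Lemma 7, (19) and the lower semicontinuity of $\varphi$, we have $\varphi_f(\theta)\ge\varphi(\theta)>C_0$ unless $\theta=\omega_i$ for some $i$ with $\gamma_i<\infty$. By Theorem 1, the set $\{\varphi_f\le C_0\}$ meets every open hemisphere. No set of $p$ points does so. Hence this set is exactly $\{\omega_0,\ldots,\omega_p\}$, all $\gamma_i<\infty$, and $0$ is interior to the convex hull of the $\omega_i$.

It follows that $\rho_n\ge n^{2/k}-O(1)$ at every vertex. Consequently $\rho_n\ge c_fn^{2/k}$ on the whole boundary of the standardized simplex. For large $n$ the label (19) therefore equals $\varphi(\theta_j)$. Lemma 7 now gives $\varphi_f=\varphi$ off $\{\omega_0,\ldots,\omega_p\}$.

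Any member of $\mathcal F_0(g)$ has at least $p+1$ directions where its profile is at most $C_0$. Fewer exceptions are therefore impossible.

(b) Let $\Omega=B_1$ and let $\Theta_n$ be the union of the orbits of $\theta_1,\ldots,\theta_n$. Let $\mathcal M$ consist of the $G$-invariant measures with $\mu(\Theta_n)\ge e^{-n}$. By irreducibility, each has mean zero and covariance a positive multiple of $I$. Put
$$\sigma=\sum_{\theta\in\Theta_n}\exp\big[-\{\rho(\theta)+\varphi(\theta)+b\}_+^k\big]\,\delta_\theta ,$$
where $b$ is the unique real number for which the total mass is $e^{-n}$. This number depends continuously on $(\mu,\lambda)$.

A fixed point is standardized by a dilation, so its labels are $\varphi(\theta)+b_n$. Pass to a subsequence along which Lemma 7 applies and $b_n\to b\in[-\infty,\infty]$. The value $b=-\infty$ would contradict $\varphi_f\ge-C_0$. The value $b=\infty$ would give $\varphi_f\equiv\infty$, again contrary to Theorem 1. So $b$ is finite, and Lemma 7 gives $\varphi_f=\varphi+b$. □

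**Proof of Theorem 3:** Compactness is the first assertion of Lemma 7.

Let $G$ be the symmetry group of the cube. Choose continuous $G$-invariant functions $\phi_1,\ldots,\phi_N$ on $\mathcal S$ that are linearly independent modulo constants. For $w\in H=[-1,1]^N$ put $\varphi_w=\sum w_i\phi_i$. Let $\mathcal E$ be the set of $f\in\mathcal F_0(g)$ with $\varphi_f=\varphi_w+b$ for some $w\in H$ and real $b$, and put $\pi(f)=w$. By Theorem 1, $b$ is bounded on $\mathcal E$.

Suppose that $f_n\in\mathcal E$, $f_n\to f$ and $(w_n,b_n)\to(w,b)$. Passing to the limit in (12) gives $\varphi_f\le\varphi_w+b$. Passing to the limit in (15) gives $\min(\varphi_w+b-a_v)\le J(v)$ for every $v$, so $\varphi_w+b\le\varphi_f$ by (16). Hence $\mathcal E$ is compact and $\pi$ is continuous.

We show that $\pi$ agrees at some point with every continuous map $U:\mathcal E\to H$. Such maps $\pi$ were called universal by Holsztyński (1967). The weak and $L_1$ topologies coincide on $\mathcal E$, so Tietze's theorem extends $U$ to a weakly continuous map from all probability measures to $H$. Repeat the proof of Theorem 2(b), with the $\theta_j$ dense in $\mathcal S$ and with $\varphi$ replaced by $\varphi_{U(\bar\mu)}$, where $\bar\mu$ is the standardization of $\mu$. The measure $\sigma$ is still continuous in $(\mu,\lambda)$. The limit $f$ has profile $\varphi_{U(f)}+b$, so $f\in\mathcal E$ and $\pi(f)=U(f)$.

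In a separable metric space of dimension at most $N-1$, every continuous map from a closed subset into the $(N-1)$-sphere extends to the whole space (Hurewicz and Wallman, 1941, Theorem VI 4). If $\dim\mathcal E<N$, the restriction of $\pi$ to $\pi^{-1}(\partial H)$ would thus extend to a map $\pi':\mathcal E\to\partial H$. But $U=-\pi'$ agrees with $\pi$ nowhere. So $\dim\mathcal E\ge N$, and $N$ was arbitrary. □

**Proof of Theorem 4:** Let $\varepsilon=n^{-2/5}$. The admissible functions $h$ have an $\varepsilon$-net $h_1,\ldots,h_m$ in the supremum norm with $\log m\le C\varepsilon^{-1/2}$. Let $\hat D$ be the sample simplicial depth of the first half of the data, and let $f_j$ be the density proportional to $(g_0h_j)\circ\hat D$.

Use the second half to select the minimum distance estimate $\hat f_n$ among the $f_j$. Its conditional expected $L_1$ error is at most
$$3\min_j\int|f_j-f|+C\sqrt{\log(2m)/n};$$
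see Devroye and Lugosi (2001, Chapters 6 and 7). The second term is $O(n^{-2/5})$.

The procedure is affine equivariant, so assume that $f$ is standardized. Lemma 1 uses $g$ only through upper and lower bounds on $g/g_0$, so its constants are uniform over $\mathcal G$. Since $\hat D(x)$ is a U-statistic with an indicator kernel, its variance is at most $CD(x)/n$. Hence
$$\mathrm E\int|\hat D-D|^{4/5}\le Cn^{-2/5}\int D^{2/5}\le Cn^{-2/5}.$$
The links in $\mathcal G$ are uniformly Hölder continuous of order $4/5$. For the $h_j$ nearest to $g/g_0$, we conclude that
$$\mathrm E\int|f_j-f|\le2\lambda\,\mathrm E\int|(g_0h_j)\circ\hat D-g\circ D|\le C(n^{-2/5}+\varepsilon).\qquad\square$$

**Verification of Example 1:** Let $f$ be the standard normal density and $r=|x|$. Its depth is radial, positive and real analytic. It is nonincreasing in $r$ and tends to zero (Liu, 1990), so it is strictly decreasing. Thus $f$ is a continuous increasing function of $D$. Extending this function by a constant beyond $D(0)$ gives **H1**.

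A simplex containing $x$ has a vertex of norm at least $r$. The probability of having such a vertex and another outside $B_{r^{1-\beta}}$ is $f(x)\,O(r^{-N})$ for every $N$.

Given $X_1,\ldots,X_p\in B_{r^{1-\beta}}$, the remaining vertex must have the form $y=x+\sum\tau_i(x-X_i)$ with $\tau_i\ge0$. The Jacobian of this parametrization is $V(x)$. With $\tau=\sum\tau_i$,
$$|y|^2-r^2=(2\tau+\tau^2)\,r^2\{1+O(r^{-\beta})\}.$$
Integration over the $\tau_i$ gives
$$D(x)=(p+1)f(x)\,r^{-2p}\,\mathrm EV(x)\{1+O(r^{-\beta})\}=c\,f(x)\,r^{1-2p}\{1+O(r^{-\beta})\}.$$
Since $|\log D(x)|=r^2/2+O(\log r)$, this is **H2** with $\alpha=2$, up to a constant factor that is absorbed in $\lambda$. □
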